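# Trap Avoidance for Inertial Algorithms with Variable Viscous Damping and Hessian Damping: Sharp Conditions and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study strict saddle avoidance for the explicit and implicit Hessian-damped inertial algorithms of Maulen-Soto, Fadili and Ochs when the viscous damping is an arbitrary sequence in $[c,C]$. The objectives are $C^2$ with $L$-Lipschitz gradient, $h$ is the stepsize and $\beta$ is the Hessian damping. For $h\beta L<1$ and $c<C$, we prove that avoidance holds for all objectives and damping sequences if and only if no periodic damping sequence causes exponential divergence on a convex quadratic of curvature at most $L$. When this condition fails, an open set of initializations converges geometrically to a saddle of a coercive Morse function on $\mathbb R^3$, of any prescribed finite smoothness, although every step is a diffeomorphism. For the heavy ball method, this happens at every stepsize if $c$ is small enough, whereas $\beta\ge h/2-c/L$ rules it out. For $h\beta L>1$, the two algorithms have different thresholds. The implicit one avoids strict saddles if and only if $(\beta+h)L\le c$. The explicit one does so for all $C$ only if $(2\beta+h)L\le c+1/h$, and this is sufficient when $(h\beta L)^2\ge 2(1+\beta/h)$.

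**Key words.** Non-convex optimization; Hessian damping; Variable damping; Trap avoidance; Joint spectral radius; Perron effect.

## 1 Introduction

### 1.1 Problem statement

We are interested in minimizing a possibly non-convex function such that
$$f\in C^2(\mathbb R^d),\qquad \nabla f \text{ is } L\text{-Lipschitz continuous}. \tag{H}$$
Maulen-Soto, Fadili and Ochs [1] discretize the inertial systems with explicit and implicit Hessian damping, and obtain the schemes
$$x_{k+1}=x_k+\alpha_k\big[x_k-x_{k-1}-\beta h(\nabla f(x_k)-\nabla f(x_{k-1}))-h^2\nabla f(x_k)\big], \tag{E}$$
$$x_{k+1}=x_k+\alpha_k\big[x_k-x_{k-1}-h^2\nabla f\big(x_k+\tfrac{\beta}{h}(x_k-x_{k-1})\big)\big]. \tag{I}$$
Here $k\ge1$, $h>0$, $\beta\ge0$ and $\alpha_k=1/(1+\gamma_kh)$, with $0<c\le\gamma_k\le C$. For $\beta=0$, both schemes are the heavy ball method.

If $\beta+h/2<c/L$ and $f$ is definable and bounded below, bounded iterates converge to a critical point for every such damping sequence [1, Theorems 3.7 and 4.5]. The same theorems exclude strict saddles for almost all $(x_0,x_1)$, but under the further assumptions
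$$\gamma_k\equiv c,\qquad \beta\ne 1/c,\qquad h\beta L<1.$$
Trap avoidance with variable damping is announced as a goal in [1], but it is not obtained there. Our purpose is to determine how far it holds.

### 1.2 Contributions

The relevant condition turns out to involve convex quadratics only:

> **(S)** For every $\lambda\in[0,L]$ and every periodic sequence $(\gamma_k)$ in $[c,C]$, no sequence of iterates on $x\mapsto\frac\lambda2x^2$ grows exponentially.

Our main results are the following.

- If $h\beta L<1$ and $c<C$, each scheme avoids strict saddles, for all objectives and all damping sequences, if and only if (S) holds (Theorem 3.1). The counterexample has invertible steps and a nondegenerate saddle, whose unstable direction is expanded at every step of the linearized scheme.
- We make (S) explicit (Proposition 3.3). When $h\beta L<1$, it holds for all $C$ as soon as $h\le2\beta+2c/L$, a range that contains the range $h<2c/L-2\beta$ of [1]. When $\beta=0$, it fails for every $h$ and $C$ once $c$ is small enough.
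- If $h\beta L>1$, we find the exact threshold for (I) (Theorem 4.1). For (E), we give a stricter necessary condition for avoidance at all $C$, which is exact when $(h\beta L)^2\ge2(1+\beta/h)$ (Theorem 4.2). The two schemes then behave differently inside the convergence region of [1].

### 1.3 Relation to prior work

**Trap avoidance.** With constant parameters, the usual argument combines the center stable manifold theorem with invertibility of the iteration. See [2] for gradient descent, [3] for the heavy ball method, and [4, 1] for Hessian damping. It is known that a singular gradient step can send an open set into the stable manifold of a saddle [5].

**Variable parameters.** Vanishing stepsizes are treated in [6], and Nesterov-type methods with convergent momentum sequences in [7]. The closest work is that of Muşat and Boumal [8]. They prove avoidance for non-autonomous maps whose linearizations share a pseudo-hyperbolic splitting and whose preimages of null sets are null. Their Remark 2.7 shows, with abstract linear maps one of which is singular, that a common splitting cannot simply be dropped. In our setting the splitting moves with $k$, or may not exist. To our knowledge, neither a sharp condition for variable damping nor a counterexample with invertible steps was available for (E) and (I).

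**Techniques.** Irregular linearizations can fail to predict nonlinear stability, which is known as the Perron effect [9]. Exchanging an expanding direction with one that temporarily outgrows it is the idea of Millionshchikov's rotation method [10]; see also [11]. Our task is to realize this exchange with the Hessian of a single objective and a scalar damping. Objectives that are locally quadratic along an orbit appear in [12], and an auxiliary coordinate is used in [13]. The quadratic cones of Section 4 are in the spirit of [14].

### 1.4 Organization of the paper

Section 2 contains the two lemmas behind the positive and the negative results. Section 3 treats the case $h\beta L<1$, and Section 4 the case $h\beta L>1$.

## 2 Notation and preliminaries

We set
$$b=\beta h,\quad \tau=h^2,\quad s=b+\tau,\quad \rho=\frac bs\in[0,1[,\quad \bar\alpha=\frac1{1+ch},\quad\underline\alpha=\frac1{1+Ch}.$$
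The letter $K$ denotes constants that do not depend on the iteration index. A strict saddle is a critical point at which the Hessian has a negative eigenvalue.

**Definition 2.1.** Fix $h,\beta,L,c,C$.

(i) A scheme *avoids traps* if, for every $d$, every $f$ satisfying (H) and every $(\gamma_k)$ in $[c,C]$, the pairs $(x_0,x_1)$ for which $x_k$ converges to a strict saddle form a Lebesgue null set.

(ii) A scheme is *trapped in dimension $d$* if, for every integer $q\ge2$, there exist $(\gamma_k)$ in $[c,C]$ and a coercive $f\in C^q(\mathbb R^d)$ with the following properties. The function $f$ satisfies (H) and has exactly three critical points, all nondegenerate. For all $(x_0,x_1)$ in a nonempty open set, $x_k$ converges geometrically to a strict saddle.

### 2.1 Linearized schemes

Let $H_k$ be the Hessian at the point where the $k$-th gradient is evaluated. The variational equations of (E) and (I) are, respectively,
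$$\xi_{k+1}=\xi_k+\alpha_k[\xi_k-\xi_{k-1}-sH_k\xi_k+bH_{k-1}\xi_{k-1}], \tag{2.1}$$
$$\xi_{k+1}=\xi_k+\alpha_k[\xi_k-\xi_{k-1}-sH_k(\xi_k-\rho\xi_{k-1})]. \tag{2.2}$$
For a constant scalar $H_k\equiv\lambda$, both map $(\xi_{k-1},\xi_k)$ to $(\xi_k,\xi_{k+1})$ through $A_{\gamma_k}(\lambda)$, where
$$A_\gamma(\lambda)=\begin{pmatrix}0&1\\-\alpha D&1+\alpha(1-s\lambda)\end{pmatrix},\qquad \alpha=\frac1{1+\gamma h},\qquad D=1-b\lambda.$$
Its characteristic polynomial is
$$\chi(z)=(z-1)(z-\alpha)+\alpha s\lambda(z-\rho). \tag{2.3}$$
If $\lambda>0$ and $D>0$, both roots lie in the open unit disc exactly when
$$(s+b)\lambda<4+2\gamma h. \tag{2.4}$$
One root is smaller than $-1$ when the reverse strict inequality holds.

Condition (S) says that, for each $\lambda\in[0,L]$, all finite products of the matrices $A_\gamma(\lambda)$, $\gamma\in[c,C]$, have spectral radius at most one. We will use the following result.

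**Lemma 2.2** ([15]). *If all finite products of matrices from a bounded set have spectral radius at most one, then for each $\mu_1>1$ the products of length $n$ have norm at most $K\mu_1^n$.*

Consider now $\lambda=-\eta<0$, so that $D=1+b\eta$. The ratios $r_k=\xi_k/\xi_{k-1}$ obey
$$r_{k+1}=1+\alpha_k\Big(1+s\eta-\frac D{r_k}\Big),\quad\text{that is,}\quad \frac D{r_k}=1+s\eta+\frac{1-r_{k+1}}{\alpha_k}. \tag{2.5}$$
The interval $[1+\underline\alpha\tau\eta,\,2+s\eta]$ is forward invariant. This gives a *growing* solution, with ratios $r_k^+$ in this interval.

Let $\bar r\in]0,1[$ be the smaller root of (2.3) for $\gamma=c$. The other root exceeds one, so $\bar r<\bar\alpha D$. In (2.5), $r_k$ increases with $r_{k+1}\in[0,1[$ and with $\alpha_k$. Hence the backward recursion maps $[0,\bar r]$ into $[\underline r,\bar r]$, where $\underline r=D/(1+s\eta+1/\underline\alpha)$. By compactness, there is a *decaying* solution with
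$$0<\underline r\le r_k\le\bar r<\min(1,\bar\alpha D)\qquad\text{for all }k. \tag{2.6}$$
From now on, $r_k$ denotes these ratios.

### 2.2 Orbits that stay near a saddle

Fix $f$ and $(\gamma_k)$. Let $\bar x$ be a strict saddle, and let $u$ be a unit eigenvector of $\nabla^2f(\bar x)$ with eigenvalue $-\eta<0$. Denote by $X_{\varrho,n}$ the closed set of pairs $(x_0,x_1)$ such that $\|x_k-\bar x\|\le\varrho$ for all $k\ge n-1$.

**Lemma 2.3.** *Assume (S). For every $\varepsilon>0$, the following holds for all small $\varrho>0$ and all $n\ge1$. If $X_{\varrho,n}$ has positive measure, it contains a point along whose orbit every solution of the variational equation satisfies*
$$|\langle u,\xi_k-r_k\xi_{k-1}\rangle|\le\varepsilon\|(\xi_{k-1},\xi_k)\|\qquad\text{for all }k\ge n. \tag{2.7}$$

**Proof.** Choose an orthonormal eigenbasis of $\nabla^2f(\bar x)$ containing $u$. The linearization at $\bar x$ is the direct sum $\mathbf A_k$ of the matrices $A_{\gamma_k}(\lambda_i)$. Let $\Phi(k,j)$ be its transition matrix.

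Let $E_k^u$ be spanned by the vectors $(1,r_k^+)$ of the negative modes. Let $E_k^{cs}$ be spanned by their vectors $(1,r_k)$ and by all the nonnegative modes. This splitting is invariant, and its projections are uniformly bounded. By (2.5), (2.6) and Lemma 2.2, there are $1<\mu_1<\mu<\mu_2$ such that, for $k\ge j$,
$$\|\Phi(k,j)|_{E_j^{cs}}\|\le K\mu_1^{k-j},\qquad \|(\Phi(k,j)|_{E_j^u})^{-1}\|\le K\mu_2^{j-k}.$$

Let $\Delta_k$ be the difference of the states $(x_{k-1},x_k)$ of two orbits starting in $X_{\varrho,n}$. For $k\ge n$, we have $\Delta_{k+1}=\mathbf A_k\Delta_k+e_k$ with $\|e_k\|\le\varepsilon'\|\Delta_k\|$, where $\varepsilon'\to0$ as $\varrho\to0$. Since $(\Delta_k)$ is bounded, for $k\ge l\ge n$,
$$\Delta_k^u=-\sum_{j\ge k}(\Phi(j+1,k)|_{E_k^u})^{-1}e_j^u,\qquad \Delta_k^{cs}=\Phi(k,l)\Delta_l^{cs}+\sum_{j=l}^{k-1}\Phi(k,j+1)e_j^{cs}.$$
The finite number $S=\sup_{k\ge l}\mu^{l-k}\|\Delta_k\|$ therefore satisfies $S\le K\|\Delta_l\|+K\varepsilon'S$. Moreover, $\|\Delta_l^u\|\le K\varepsilon'S$. For small $\varrho$, it follows that $\|\Delta_l^u\|\le2K^2\varepsilon'\|\Delta_l\|$.

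The linear form in (2.7) is uniformly bounded and vanishes on $E_k^{cs}$. Hence (2.7) holds for $\Delta_k$ when $\varrho$ is small. Finally, take a Lebesgue density point of $X_{\varrho,n}$. Every direction is a limit of rescaled differences between points of $X_{\varrho,n}$ and this point. Passing to the limit gives (2.7). ∎

To prove trap avoidance under (S), it is thus enough to contradict (2.7) at each strict saddle, for some $\varepsilon>0$ and all small $\varrho$. Indeed, countably many of the resulting open balls cover all strict saddles, and a sequence converging to one of them eventually stays in one of these balls.

### 2.3 From linear recursions to objectives

Let $H=-\eta$ or $H=\operatorname{diag}(-\eta,\lambda)$, with $\eta,\lambda>0$, and let $d_0\in\{1,2\}$ be its size.

**Lemma 2.4.** *There is an integer $n_0$, depending only on $h,\beta,c,C$, with the following property. Let $(\gamma_k)$ take values in $[c,C]$, and let $(E_k)_{k\ge0}$ be symmetric matrices such that:*

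*(a) $\|H\|+\sup_k\|E_k\|<L$, and $\|E_k\|=O(\vartheta^k)$ for some $\vartheta<1$;*

*(b) every solution of (2.1), respectively (2.2), with $H_k=H+E_k$ tends to zero geometrically;*

*(c) in the case of (2.2), $E_k\ne0$ implies that $k>n_0$ and $\gamma_j=\gamma_k$ for $|j-k|\le n_0$.*

*Then (E), respectively (I), is trapped in dimension $d_0+1$.*

**Proof.** We add a coordinate $z$ that serves as a clock and selects the matrix $E_k$.

*Step 1: the clock.* Run the scheme on $\frac\nu2z^2$, and write $z_{k-1}=(1+\nu t_k)z_k$. For $t_k$ in a bounded set,
$$t_{k+1}=\alpha_k(t_k+\tau)+O(\nu).$$
For small $\nu>0$, the interval $[t_-,t_+]=[\underline\alpha\tau/2,\,2h/c]$ is therefore invariant. The two solutions $z^\pm$ with $z_1^\pm=1$ and $t_1=t_\pm$ are positive and decay geometrically. We take $z=z^++z^-$ as reference solution.

The gradient is evaluated at $\hat z_k=(1-\nu\beta't_k)z_k$, where $\beta'=0$ for (E) and $\beta'=\beta/h$ for (I). For $j>k$,
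$$\log\frac{\hat z_k}{\hat z_j}=\nu\Big[\sum_{i=k+1}^jt_i+\beta'(t_j-t_k)\Big]+O\big(\nu^2(j-k)\big).$$
Put $n_1=\lceil2\beta't_+/t_-\rceil$. If $j-k\ge n_1$, the bracket is at least $(j-k)t_-/2$.

If $j-k<n_1$ and $E_j$ or $E_k$ is nonzero, then (c) gives
$$|t_j-t_k|\le2t_+\bar\alpha^{\,n_0-n_1}+O(\nu).$$
This is because the affine recursion contracts towards its fixed point while the damping is constant. Choose $n_0>n_1$ with $4\beta't_+\bar\alpha^{\,n_0-n_1}\le t_-$. For small $\nu$, we obtain $\sigma>0$ such that
$$|\log(\hat z_j/\hat z_k)|>4\sigma\qquad\text{whenever }j\ne k\text{ and }E_k\ne0. \tag{2.8}$$
Given $q\ge2$, we also require $\vartheta(1+\nu t_+)^{q+1}<1$ and $\nu<L$.

*Step 2: the objective.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\sigma,\sigma]$, and supported in $[-2\sigma,2\sigma]$. Set $\psi_k(z)=\psi(\log(z/\hat z_k))$ for $z>0$, and $\psi_k(z)=0$ otherwise.

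Let $\omega$ be smooth, with $\omega(t)=t^2/2$ near zero, $|\omega''|\le1$, and $\omega'$ compactly supported. If $E_k=\sum_i\kappa_{k,i}e_{k,i}e_{k,i}^\top$ is a spectral decomposition, put
$$p_k(w)=\sum_i\kappa_{k,i}\,\omega(\langle e_{k,i},w\rangle).$$
Let $W$ be smooth and even, with $W''=-\eta$ near zero, $W''$ nondecreasing on $\mathbb R_+$, and $W''=\eta$ near infinity. Define
$$f(w,z)=W(w_1)+\frac\lambda2w_2^2+\frac\nu2z^2+\epsilon^2\sum_k\psi_k(z)\,p_k(w/\epsilon),$$
omitting $w_2$ if $d_0=1$.

By (2.8), the nonzero terms of the sum have disjoint supports. We have $|\psi_k^{(i)}|\le K\hat z_k^{-i}$ for $i\le q$, and $\|E_k\|=O(\hat z_k^{\,q+1})$. Thus $f$ is $C^q$ and coercive, and the sum vanishes to order $q$ on $\{z=0\}$.

The $ww$ block of $\nabla^2f$ has norm at most $\|H\|+\sup_k\|E_k\|<L$. The $wz$ block is $O(\epsilon)$, and the $zz$ entry is $\nu+O(\epsilon^2)$. So (H) holds for small $\epsilon$. Furthermore, $\partial_zf=(\nu+O(\epsilon^2))z$. All critical points therefore lie in $\{z=0\}$, and they correspond to the three nondegenerate critical points of $W$.

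*Step 3: the open set.* Initialize the clock on $a_+z^++a_-z^-$ with $|\log a_\pm|<\sigma$, and take $(w_0,w_1)$ small. By positivity, the evaluation points of this clock differ from $\hat z_k$ by a factor in $]e^{-\sigma},e^\sigma[$. By (b), the linear solution issued from $(w_0,w_1)$ stays small. An induction using (2.8) shows that $\nabla f(w,z)=((H+E_k)w,\nu z)$ at the $k$-th evaluation point. The iterates thus follow the linear recursions, and they converge geometrically to the strict saddle $0$. ∎

## 3 The Invertible Regime

Throughout this section, $h\beta L<1$. The map $x\mapsto x-b\nabla f(x)$ is then a diffeomorphism, and so is every step $(x_{k-1},x_k)\mapsto(x_k,x_{k+1})$ of either scheme.

### 3.1 Trap avoidance

Our first main result is the following characterization.

**Theorem 3.1.** *Assume that $h\beta L<1$, and consider either (E) or (I). Then the following holds:*

*(i) If (S) is satisfied, the scheme avoids traps.*

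*(ii) If (S) is not satisfied and $c<C$, the scheme is trapped in dimension three.*

**Remark 3.2.** The assumption $c<C$ is needed in (ii). For constant damping, a strict saddle is an unstable fixed point of a diffeomorphism, and [2] gives avoidance whether or not (S) holds.

**Proof.** (i) All Jacobians are invertible, so $(\xi_{n-1},\xi_n)$ can be prescribed freely. The choice $(0,u)$ contradicts (2.7) for $\varepsilon=1/2$.

(ii) We transfer a small part of the unstable mode to a convex mode. We amplify it there with the damping, and transfer it back so as to cancel the unstable mode.

*Step 1: an amplifying word and a stabilizing value.* There are $\lambda\in]0,L]$ and a finite word of dampings whose product $P_+$, at curvature $\lambda$, has spectral radius larger than one. By continuity, we may take $\lambda<L$.

We may also assume that (2.4) holds for $\gamma=C$. Otherwise, decrease $\lambda$ until $4+2ch<(s+b)\lambda<4+2Ch$, and use the one-letter word $c$.

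Choose $\bar\gamma\in[c,C]$ satisfying (2.4) and $\beta\bar\gamma\ne1$. Since $0<\det P_+<1$, the matrix $P_+$ has a simple real eigenvalue $\mu$ with $|\mu|>1$, and its other eigenvalue lies inside the unit disc.

Let $H=\operatorname{diag}(-\eta,\lambda)$, and let $P_-$ be the product for the same word at curvature $-\eta$. Set
$$A_+=A_{\bar\gamma}(\lambda),\qquad A_-=A_{\bar\gamma}(-\eta),\qquad\mathbf A=A_-\oplus A_+.$$
At $\eta=0$, the matrix $P_-$ has spectral radius one, and $\mathbf A$ has the simple eigenvalue $1$ with all others inside the unit disc. We can therefore fix $\eta\in]0,\lambda[$, $\mu_0<|\mu|$ and $\theta<1$ such that
$$\|P_-^m\|\le K\mu_0^m,\qquad\mathbf A^n=\mu_u^n\Pi+O(\theta^n),\qquad\mu_u\theta<1. \tag{3.1}$$
Here $\mu_u>1$ is the unstable eigenvalue of $A_-$, and $\Pi$ is its rank-one spectral projector, extended by zero to the second block.

*Step 2: kicks.* A *kick of size $\epsilon$* consists of two steps $k,k+1$ with damping $\bar\gamma$, where
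$$E_k=\epsilon\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad E_{k-1}=E_{k+1}=0.$$
Let $\alpha=1/(1+\bar\gamma h)$ and $e=(0,1)^\top$. By (2.1) and (2.2), a kick acts on the state as $\mathbf A^2+\epsilon\mathbf N$, where
$$\mathbf N=\begin{pmatrix}0&g_-y^\top\\g_+y^\top&0\end{pmatrix},\qquad (g_\pm,y)=\begin{cases}\big(-\alpha(sA_\pm-bI)e,\ e\big)&\text{for (E)},\\ \big(-\alpha A_\pm e,\ (-b,s)^\top\big)&\text{for (I)}.\end{cases}$$
Neither $0$ nor $\rho$ is an eigenvalue of $A_\pm$. Indeed, $D>0$, and $\chi(\rho)=(\rho-1)(\rho-\alpha)$ vanishes only if $\beta\bar\gamma=1$. The vector $e$ is cyclic for $A_\pm$, whose eigenvectors have the form $(1,z)^\top$. Consequently, $g_\pm$ is cyclic for $A_\pm$, and $y$ is cyclic for $A_\pm^\top$.

Let $v$ and $v^*$ be right and left eigenvectors of $P_+$ for $\mu$. By cyclicity, there are $n',n''\in\{n_0,n_0+1\}$ such that
$$\langle v^*,A_+^{n'}g_+\rangle\ne0,\qquad\langle y,A_+^{n''}v\rangle\ne0.$$
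With $G_\pm=A_\pm^{n''}P_\pm^mA_\pm^{n'}$, it follows that
$$y^\top G_+g_+=\mu^m(\sigma_0+o(1))\quad\text{as }m\to\infty,\qquad\sigma_0\ne0. \tag{3.2}$$

*Step 3: cancellation.* Consider
$$\widetilde M_m=(\mathbf A^2+\epsilon''\mathbf N)(G_-\oplus G_+)(\mathbf A^2+\epsilon'\mathbf N).$$
Its upper left block is
$$A_-^2G_-A_-^2+\epsilon'\epsilon''\,(y^\top G_+g_+)\,g_-y^\top.$$
Thus $\Pi\widetilde M_m\Pi=(F_0+\epsilon'\epsilon''F_1)\Pi$. By (3.1), $|F_0|\le K\mu_0^m$. By (3.2) and the cyclicity of $g_-$ and $y$, we have $|F_1|\ge|\mu|^m/K$ for large $m$.

Choose $|\epsilon'|=|\epsilon''|$ with $\epsilon'\epsilon''=-F_0/F_1$. Then
$$\Pi\widetilde M_m\Pi=0,\qquad|\epsilon'|\le K(\mu_0/|\mu|)^{m/2}. \tag{3.3}$$
Moreover, $\|\widetilde M_m\|\le K_1^m$ for some constant $K_1$.

Add $Qm$ steps of damping $\bar\gamma$ on each side, and call the result a *block of order $m$*. By (3.1) and (3.3), for a large fixed integer $Q$ and all large $m$,
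$$\|\mathbf A^{Qm}\widetilde M_m\mathbf A^{Qm}\|\le K(\mu_u\theta)^{Qm}K_1^m\le e^{-m}. \tag{3.4}$$
A block has length $O(m)$. Its partial products therefore have norm at most $K_2^m$, for some $K_2\ge1$.

*Step 4: concatenation.* Fix an integer $R\ge2\log K_2+1$. For $j=j_0,j_0+1,\dots$, use $R$ consecutive blocks of order $2^j$. During the blocks of order $2^{j+1}$, the norm of the state is at most
$$K_2^{2^{j+1}}e^{-R2^j}\le e^{-2^j}$$
times its initial norm, while $k=O(2^j)$. So all solutions tend to zero geometrically.

By (3.3), $\|E_k\|=O(\vartheta^k)$ for some $\vartheta<1$, and $\sup_k\|E_k\|<L-\lambda$ if $j_0$ is large. Each kick is surrounded by at least $n_0$ steps of damping $\bar\gamma$ on both sides. Lemma 2.4 concludes the proof. ∎

### 3.2 Explicit conditions on the parameters

We now express (S) in terms of the parameters.

**Proposition 3.3.** *The following holds:*

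*(i) Condition (S) is satisfied for every $C\ge c$ if*
$$h\le2\beta+\frac{2c}L\qquad\text{and}\qquad h(2\beta+h)L\le4+2ch.$$
*This assertion does not require $h\beta L<1$. If $h\beta L\le1$, the first inequality implies the second.*

*(ii) Let $h\beta L<1$. Then (S) is satisfied for every $C\ge c$ if and only if, for each $\lambda\in[0,L]$, the iterates on $\frac\lambda2x^2$ with $\gamma_k\equiv c$ and $x_0=x_1=1$ stay in $[-1,1]$. In particular, (S) fails for large $C$ if $h^2L>2+2ch$.*

*(iii) Let $\beta=0$. For all $h,L,C>0$, condition (S) fails when $c>0$ is small enough.*

**Proof.** Write $v_k=\xi_k-\xi_{k-1}$, so that
$$(1+\gamma_kh)v_{k+1}=Dv_k-\tau\lambda\xi_k.$$
The case $\lambda=0$ is immediate, so let $\lambda>0$.

(i) Put $V_k=\tau\lambda\xi_k^2+|D|v_k^2$. Eliminating $\tau\lambda\xi_k$ with the recursion gives
$$\begin{aligned}V_{k+1}-V_k&=2Dv_kv_{k+1}+|D|(v_{k+1}^2-v_k^2)-(2+2\gamma_kh-\tau\lambda)v_{k+1}^2\\&\le-(2+2ch-\tau\lambda-2|D|)\,v_{k+1}^2.\end{aligned}\tag{3.5}$$
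The last factor in parentheses is nonnegative, by the first assumption when $D\ge0$ and by the second when $D<0$. All solutions are therefore bounded. If $bL\le1$, the first assumption gives $(2b+\tau)L\le4bL+2ch\le4+2ch$.

(ii) Let $A_\infty(\xi_0,\xi_1)=(\xi_1,\xi_1)$. Every $A_\gamma(\lambda)$ with $\gamma\ge c$ is a convex combination of $A_c(\lambda)$ and $A_\infty$.

Suppose that the stated iterates stay in $[-1,1]$. The vector $(1,1)^\top$ is cyclic for $A_c(\lambda)$, and $D>0$. Hence
$$\|Z\|_*=\sup_{n\ge0}|e^\top A_c(\lambda)^nZ|$$
is a finite norm. Both $A_c(\lambda)$ and $A_\infty$ are nonexpansive for this norm, which proves (S).

Conversely, $x_{n+1}$ is an eigenvalue of $A_c(\lambda)^nA_\infty$. If $|x_{n+1}|>1$, then $A_c(\lambda)^nA_C(\lambda)$ violates (S) for large $C$. The last claim follows from $x_2=1-h^2\lambda/(1+ch)$.

(iii) For $\tau\lambda<4$, the form $U_k=v_k^2+\tau\lambda\xi_k\xi_{k-1}$ is positive definite, and
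$$U_{k+1}-U_k=-\gamma_kh\,v_{k+1}(v_{k+1}+v_k).$$
In the associated Euclidean norm, $A_0(\lambda)$ is a rotation. We choose $\lambda\le L$ so that its angle is an irrational multiple of $\pi$.

A state with $v_k=-2v_{k+1}\ne0$ shows that $A_C(\lambda)$ has norm larger than one. By the polar decomposition, composing $A_C(\lambda)$ with a suitable rotation gives spectral radius larger than one. By density, the same holds for some $A_0(\lambda)^nA_C(\lambda)$. By continuity, it holds for $A_c(\lambda)^nA_C(\lambda)$ when $c$ is small. ∎

The sufficient condition in (i) reads $h^2L\le2h\beta L+2ch$. It meets the necessary condition in (ii) as $h\beta L\uparrow1$.

Combining (i) with Theorem 3.1 and [1, Theorems 3.7(ii) and 4.5(ii)], we obtain the variable-damping version of the avoidance result of [1].

**Corollary 3.4.** *Let $\beta+h/2<c/L$ and $h\beta L<1$. Let $f$ satisfy (H) and be definable and bounded below, and let $(\gamma_k)$ take values in $[c,C]$. For almost all $(x_0,x_1)$, the iterates of (E) or (I), if bounded, converge to a critical point that is not a strict saddle.*

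**Remark 3.5.** The trapping sequence in Theorem 3.1 need not itself cause divergence on convex quadratics. If $(s+b)L<4+2Ch$, it can be chosen so that the scheme converges on every strongly convex quadratic satisfying (H).

To see this, take $\bar\gamma$ with $(s+b)L<4+2\bar\gamma h$. For curvatures in a small interval $]0,\lambda_0]$, (3.5) gives $v_k\to0$, and hence $\xi_k\to0$. On $[\lambda_0,L]$, the powers of $A_{\bar\gamma}$ decay at a uniform geometric rate. After enlarging $Q$, each block has norm at most $e^{-m}$ at all these curvatures. Step 4 then applies to them, after enlarging $R$.

## 4 Beyond Invertibility

We now assume that $h\beta L>1$, so that a step may be singular. Under either sufficient condition below, $(\beta+h)L\le c$, and (S) follows from Proposition 3.3(i). It remains to decide whether the range of the Jacobian can fall into the stable subspace of a saddle.

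### 4.1 Implicit Hessian damping

For the implicit scheme, the threshold does not depend on $C$.

**Theorem 4.1.** *Assume that $h\beta L>1$ and $0<c\le C$. Then the following holds:*

*(i) If $(\beta+h)L\le c$, then (I) avoids traps.*

*(ii) If $(\beta+h)L>c$, then (I) and (E) are trapped in dimension three.*

**Proof.** Write $\alpha=\bar\alpha$ and $\delta=1-\alpha=\alpha ch$.

(i) Set
$$\ell=\frac{\rho\delta}\alpha,\qquad\kappa=\frac{\beta c-2}\delta,\qquad R=\rho(1+\alpha)-\alpha.$$
The assumptions give $\alpha sL\le\delta$ and $\ell\ge1$. Hence $\rho>\alpha$ and $R>0$. Since $\beta c=\ell/(1-\rho)\ge1+\alpha$, we also have $\kappa\ge-1$. Define
$$\mathcal Q(x,y)=\kappa\|y-x\|^2-2\langle y-x,x\rangle-\ell\|x\|^2,\qquad g(t)=\kappa(1-t)^2+2(1-t)-\ell.$$
Then $\mathcal Q(x,tx)=g(t)\|x\|^2$, and $g$ is nonincreasing on $[0,1]$. At the point $t_0=1-\sqrt{(1-\rho)\delta}\in]\alpha,\rho[$, we have $g(t_0)=2(\rho-t_0)>0$. Thus
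$$g>0\quad\text{on }[0,t_0]. \tag{4.1}$$

*Step 1: the cone $\{\mathcal Q\le0\}$ is invariant under (2.2).* Expanding both sides gives the identity
$$\begin{aligned}R\big(\|z-(1+\alpha)y+\alpha x\|^2-\delta^2\|y-\rho x\|^2\big)={}&\alpha\|z-2\rho y+Rx\|^2\\&+\alpha\delta(1-\rho)\big(\mathcal Q(y,z)-R\mathcal Q(x,y)\big).\end{aligned}\tag{4.2}$$
Let $(x,y)=(\xi_{k-1},\xi_k)\ne0$ belong to the cone. By (4.1), $y\ne0$.

Let $\mathcal B$ be the closed ball with center $\alpha(y-x)$ and radius $\delta\|y-\rho x\|$. By (4.2), $\mathcal Q(y,y+v)\le0$ for all $v\in\mathcal B$. By (2.2), $\xi_{k+1}=y+(\alpha_k/\alpha)v$ for some $v\in\mathcal B$. It therefore suffices to prove $\mathcal Q(y,y+v)\le0$ on the convex hull of $\mathcal B\cup\{0\}$.

For $\kappa\ge0$, this follows from convexity. Suppose that $\kappa=-\kappa'<0$. If $\|y\|<\rho\|x\|$, the Cauchy–Schwarz inequality and $1+\kappa\ge0$ would give
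$$\mathcal Q(x,y)\ge g(\rho)\|x\|^2=\kappa'(1-\rho)(\rho-\alpha)\|x\|^2>0.$$
Hence $\|y\|\ge\rho\|x\|$. Using $\ell\ge1$, we deduce that $\alpha\|y-x\|\le\|y\|$.

The set $\{v:\mathcal Q(y,y+v)>0\}$ is either empty or the open ball with center $-y/\kappa'$ and radius $\varrho_0=\sqrt{1-\kappa'\ell}\,\|y\|/\kappa'$. In the second case, $\kappa'<1$. Let $n$ be the unit vector along $y+\kappa'\alpha(y-x)$. Since $\mathcal B$ is disjoint from this open ball, it lies in the half-space
$$\{v:\langle n,v+y/\kappa'\rangle\ge\varrho_0\},$$
which also misses the open ball. This half-space contains $0$, because $\alpha\|y-x\|\le\|y\|$ yields
$$\langle n,y\rangle\ge\sqrt{1-\kappa'^2}\,\|y\|\ge\sqrt{1-\kappa'\ell}\,\|y\|.$$
This proves invariance. The new state is nonzero, since $y\ne0$.

*Step 2: transversality.* By Step 1, the solutions with $\xi_0=\xi_1$ form, at each time $n$, a $d$-dimensional subspace $\mathcal W_n$ of the cone.

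At a strict saddle, (2.3) with $\gamma=c$ gives $\chi(t_0)=(\delta-\alpha s\eta)(t_0-\rho)\le0$. Thus $r_n\le\bar r\le t_0$. By (4.1) and compactness,
$$\|(x,y)\|\le K\|y-rx\|\qquad\text{on the cone, for all }r\in[0,t_0].$$
So $(x,y)\mapsto y-r_nx$ maps $\mathcal W_n$ onto $\mathbb R^d$, and the preimage of $u$ has norm at most $K$. This contradicts (2.7) for $\varepsilon<1/K$.

(ii) Take $\gamma_k\equiv c$. Choose $L'<L$ with $bL'>1$ and $sL'>ch$, and put $\Lambda=\alpha sL'>\delta$. The open set
$$\Sigma=\{z\in\mathbb C:|(z-1)(z-\alpha)|<\Lambda|z-\rho|\}$$
contains $0$. We claim that it is connected.

If $\rho=\alpha$, it is a punctured disc. Otherwise, it is the preimage of the disc $\{|v|<\Lambda\}$ under the degree two rational map $z\mapsto(z-1)(z-\alpha)/(z-\rho)$. The critical values of this map solve
$$v^2+2(1+\alpha-2\rho)v+\delta^2=0,$$
so one of them lies in the disc. This value has a single preimage, and every component of $\Sigma$ is mapped onto the disc. The claim follows.

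Let $H=\operatorname{diag}(-\eta,\eta)$, where $\eta<\min(L',(L-L')/2)$ is small enough for the positive mode to be stable. The unstable root $\mu>1$ of the negative mode belongs to $\Sigma$. A fine subdivision of a path in $\Sigma$ gives points $z_0=\mu,z_1,\dots,z_p=0$, all nonzero except the last, such that
$$|z_{i+1}z_i-(1+\alpha)z_i+\alpha|<\Lambda|z_i-\rho|,\qquad0\le i<p. \tag{4.3}$$
Identify $\mathbb R^2$ with $\mathbb C$, and take $N>n_0+p+2$. Define
$$q_k=\mu^{-k}\ \ (k\ge N),\qquad q_{N-i}=z_iq_{N-i+1}\ \ (1\le i\le p),\qquad q_k=0\ \ (k<N-p).$$
We choose symmetric matrices $H_k$ so that
$$q_{k-1}-(1+\alpha)q_k+\alpha q_{k+1}=-\alpha sH_k(q_k-\rho q_{k+1}).$$
For $k>N$ and for $k<N-p$, take $H_k=H$. For $N-p<k\le N$, (4.3) allows us to take a multiple of a reflection, of norm smaller than $L'$. For $k=N-p$, take $H_k=I/b$.

Along every solution of (2.1), the quantity
$$J_k=\langle q_{k-1},\xi_k\rangle-\alpha\langle q_k,(I-bH_{k-1})\xi_{k-1}\rangle$$
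is then constant. It vanishes for small $k$. For large $k$, it is a nonzero multiple of the coefficient of $\mu^k$ in the first coordinate of $\xi_k$. Hence all solutions of (2.1) decay geometrically.

If $\xi$ solves (2.2) with constant damping, then $\xi_k-\rho\xi_{k-1}$ solves (2.1) for $k\ge2$. Since $\rho<1$, the solutions of (2.2) decay geometrically as well. We conclude with Lemma 2.4. ∎

### 4.2 Explicit Hessian damping

For the explicit scheme, changing one term of the damping sequence can create a trap.

**Theorem 4.2.** *Assume that $h\beta L>1$. Then the following holds:*

*(i) If $(2\beta+h)L>c+1/h$, then (E) is trapped in dimension two for all large $C$. The damping can be taken equal to $C$ except for one term equal to $c$.*

*(ii) If $(2\beta+h)L\le c+1/h$ and $(h\beta L)^2\ge2(1+\beta/h)$, then (E) avoids traps for every $C\ge c$.*

**Remark 4.3.** Take $L=1$ and $h=\beta=2$. The convergence condition of [1] is $c>3$. Traps are avoided for all $C$ exactly when $c\ge4$ for (I), and exactly when $c\ge11/2$ for (E).

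**Proof.** With $\zeta_k=(I-bH_{k-1})\xi_{k-1}$, equation (2.1) becomes
$$\xi_{k+1}=\xi_k+\alpha_k(\xi_k-\zeta_k-sH_k\xi_k),\qquad\zeta_{k+1}=\xi_k-bH_k\xi_k. \tag{4.4}$$

(i) Since $1+ch<(s+b)L$, there is $\lambda'\in[0,L[$ such that $\kappa_\infty=(1+ch-b\lambda')/s$ satisfies $|\kappa_\infty|<L$. Fix $\eta>0$ with $2\eta+\max(1/b,\lambda',|\kappa_\infty|)<L$.

Take $\gamma_2=c$ and $\gamma_k=C$ otherwise. Take the scalar curvatures
$$H_0=1/b,\qquad H_1=-\lambda',\qquad H_2=\kappa,\qquad H_k=-\eta\ \ (k\ge3).$$
Then $\zeta_1=0$, so every solution is a multiple of the one with $\xi_1=1$. For this solution,
$$\xi_2=1+\underline\alpha(1+s\lambda'),\qquad\zeta_2=1+b\lambda'.$$
It decays geometrically if $\xi_3=(r/D)\zeta_3$, where $D=1+b\eta$ and $r<\underline\alpha D$ is the smaller root of (2.3) for $\gamma=C$. By (4.4), this condition reads
$$\xi_2+\bar\alpha(\xi_2-\zeta_2-s\kappa\xi_2)=\frac rD(1-b\kappa)\xi_2.$$
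It is affine in $\kappa$, and its solution tends to $\kappa_\infty$ as $C\to\infty$. Lemma 2.4 therefore applies for all large $C$.

(ii) Put $\ell=bL>1$. The assumptions are $\bar\alpha sL\le1/(1+\rho)$ and $(1-\rho)\ell^2\ge2$. We claim that (4.4) maps nonzero elements of the cone
$$\mathcal K=\{(\xi,\zeta):\langle\zeta,\xi\rangle\le(1+\ell)\|\xi\|^2\}$$
to nonzero elements of $\mathcal K$.

Denote the image by $(\xi',\zeta')$. If $\xi=0$, it is $(-\alpha_k\zeta,0)$, and the claim is clear. Otherwise, normalize $\|\xi\|=1$, and set $t=\langle H_k\xi,\xi\rangle/L\in[-1,1]$. Then
$$\langle\xi',\xi\rangle\ge1-\alpha_ksL(\rho+t)\ge\min\Big(1,\frac{1-t}{1+\rho}\Big). \tag{4.5}$$
On the other hand, $\langle\zeta',\xi\rangle=1-\ell t$, and
$$\|\zeta'\|\le\sqrt{(\ell-1)^2+2\ell(1-t)}\le\min\Big(1+\ell,\ \ell-1+\frac{\ell(1-t)}{\ell-1}\Big).$$
If the image were outside $\mathcal K$, then $\xi'$ would lie in the open ball with center $\zeta'/(2+2\ell)$ and radius $\|\zeta'\|/(2+2\ell)$. This would give
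$$\langle\xi',\xi\rangle<\frac{\langle\zeta',\xi\rangle+\|\zeta'\|}{2(1+\ell)}\le\min\Big(1,\frac{\ell^2(1-t)}{2(\ell^2-1)}\Big).$$
This contradicts (4.5), because $(1-\rho)\ell^2\ge2$. Finally, $\xi'=0$ forces $t=1$, and then $\langle\zeta',\xi\rangle=1-\ell\ne0$. The claim is proved.

The solutions with $\xi_0=0$ thus form, at time $n$, a $d$-dimensional subspace of $\mathcal K$. At a strict saddle, (2.6) shows that $\phi_n=D/r_n$ stays in a compact subset of $]1/\bar\alpha,\infty[$. Moreover, $1/\bar\alpha\ge(s+b)L\ge1+\ell$. By compactness,
$$\|(\xi,\zeta)\|\le K\|\phi_n\xi-\zeta\|\qquad\text{on }\mathcal K.$$
So there is a solution with $\phi_n\xi_n-\zeta_n=u$ and $\|(\xi_n,\zeta_n)\|\le K$.

Along orbits starting in $X_{\varrho,n}$, we have $H_nu=-\eta u+o(1)$ as $\varrho\to0$, uniformly in $n$. Hence (2.5) and (4.4) give
$$\langle u,\xi_{n+1}-r_{n+1}\xi_n\rangle=\alpha_n\big(\langle u,\phi_n\xi_n-\zeta_n\rangle+o(1)\big)\ge\underline\alpha/2$$
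for small $\varrho$, while $(\xi_n,\xi_{n+1})$ stays bounded. This contradicts (2.7) for small $\varepsilon$. ∎

## 5 Conclusion and Perspectives

For objectives satisfying (H), we have shown the following:

- When $h\beta L<1$ and $c<C$, trap avoidance under variable damping is equivalent to the absence of exponential instability on convex quadratics. Invertibility of the steps is not enough.
- In this regime, a Hessian damping $\beta\ge h/2-c/L$ protects against all damping sequences.
- When $h\beta L>1$, variable damping can trap the explicit scheme at parameters for which the implicit scheme avoids traps.

Some questions are not settled here:

- Our counterexamples have arbitrary finite smoothness, and the one in Theorem 3.1 is not definable. We do not know whether (S) remains necessary for definable or $C^\infty$ objectives, or in dimension two.
- We have not treated the boundary case $h\beta L=1$.
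- For (E) with $h\beta L>1$, the exact threshold remains open for a prescribed $C$. For arbitrary $C$, it remains open when $(h\beta L)^2<2(1+\beta/h)$.
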